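\documentclass[times,review,10pt]{elsarticle}

\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Kb}{\bar{\mathbf{K}}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
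\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{frontmatter}

\title{Bayes-Optimal Fuzzifiers for Kernel Fuzzy Relational Clustering in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fuzzy memberships are routinely read as probabilities, and the fuzzifier is chosen in the hope that they will be neither uniform nor crisp. Stability theory tells us when the uniform solution is avoided, but not whether the solution that replaces it is correct. We settle this question for two balanced spherical Gaussian clusters when the number of variables is proportional to the number of objects. At every signal strength above the information-theoretic threshold, we give a necessary and sufficient condition on the fuzzifier for the global minimisers of fuzzy relational clustering to reproduce the Bayesian posterior probabilities asymptotically. The result covers fuzzy $c$-means and Gaussian kernels on normalised observations. The power, exponential, quadratic and complementary root fuzzifiers all violate the condition, however their parameter is chosen, whereas the product of a power and an exponential satisfies it. We show how to compute the two parameters of this product from the leading eigenvalue of the normalised Gram matrix. The resulting objective recovers the posterior at every signal strength, and its minimisers approach the uniform solution exactly when no method can recover any part of the clustering.
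\end{abstract}

\begin{keyword}
Fuzzy clustering \sep relational data \sep fuzzifier selection \sep posterior probabilities \sep high-dimensional asymptotics
\end{keyword}

\end{frontmatter}

\section{Introduction}

Fuzzy clustering describes $n$ objects, measured on $p$ variables, by their degrees of membership in $c$ clusters. In Fuzzy Relational Clustering (FRC) the objects are seen only through pairwise dissimilarities \cite{hathaway1989,kaufman1990}, and Fuzzy $c$-Means (FCM) \cite{bezdek1984} is the case of squared Euclidean distances. Memberships enter the objective through a convex function $t$, the fuzzifier, which determines how soft the solution is. The classical choice is $t(u)=u^m$. Quadratic and exponential alternatives were introduced by Klawonn and H\"oppner \cite{klawonn2003a,klawonn2003b}.

The theory of fuzzifier selection has concentrated on one failure, namely collapse to the solution in which all memberships equal $1/c$. Yu et al.\ \cite{yu2004} found the values of $m$ for which this solution is stable in FCM. Experiments indicate that $m$ must approach one as the dimension grows \cite{schwammle2010,winkler2011}. Costa and Thompson \cite{costa2026} extended the stability criterion to general fuzzifiers and dissimilarities, and used it to tune kernel bandwidths and to design the complementary root fuzzifier. Their theorems are local. To judge whether the resulting memberships are meaningful, they compare them with posterior probabilities in simulated Gaussian mixtures. That comparison raises the question studied here: \emph{for which fuzzifiers, if any, are the optimal memberships the posterior probabilities?}

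In fixed dimension, entropy-regularised clustering is closely related to maximum likelihood for mixtures \cite{hathaway1986}. When $p$ is proportional to $n$, however, the centres cannot be estimated consistently, and every object pulls its own centre towards itself. For the resulting Bayesian problem, Lesieur et al.\ \cite{lesieur2016} predicted the optimal error and Miolane \cite{miolane2017} proved the corresponding formula. In the two-cluster case this error is attained by approximate message passing \cite{montanari2021}, an iteration built from the model. Less is known about the optimisers of an objective function. Naive mean-field objectives can report structure that is not there \cite{ghorbani2019}. For the corrected objective of Thouless, Anderson and Palmer (TAP) \cite{tap1977} in the related problem of $\mathbb{Z}_2$-synchronisation, Fan et al.\ \cite{fan2021} proved that global minimisers are Bayes-optimal when the signal is sufficiently strong. Celentano et al.\ \cite{celentano2023} proved that a local minimiser is Bayes-optimal at every signal strength above the threshold. We know of no such result for a fuzzy clustering objective.

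In this paper we answer the question for two Gaussian clusters with $p/n\to\beta\in(0,\infty)$. Our first contribution is Theorem~\ref{thm:main}. Whenever the clusters can be recovered at all, the global minimisers of FRC with fuzzifiers $t_n$ recover the posterior if and only if
\begin{equation*}
p\log\frac{t_n'(u)}{t_n'(1-u)}\longrightarrow\alpha_1\log\frac{u}{1-u}+\alpha_2(2u-1)\qquad\text{for all }u\in(0,1),
\end{equation*}
where $\alpha_1,\alpha_2>0$ are explicit. Our second contribution is the consequence that none of the four families studied in \cite{costa2026} can be tuned to recover the posterior, together with a new fuzzifier that can. Our third contribution is a rule that estimates $\alpha_1$ and $\alpha_2$ from the same eigenvalue that governs stability in \cite{yu2004,costa2026}.

Some ingredients are borrowed. For the linear kernel, the term in $\alpha_2$ plays the role of the Onsager correction in the TAP equations. The use of the Sudakov--Fernique inequality to reduce such an objective to a scalar problem follows \cite{celentano2023}, and our matching lower bound uses the iteration of Bolthausen \cite{bolthausen2014}. The main new steps are the global solution of the scalar problem that arises from FRC, in which the cluster sizes are free, and the converse, which applies to arbitrary fuzzifiers.

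Section~\ref{sec:frc} introduces the model and the notion of posterior consistency. Section~\ref{sec:global} analyses the global minimisers and proves the characterisation. Section~\ref{sec:alg} gives the selection rule, and Section~\ref{sec:conclusion} discusses limitations. Supporting proofs are in the appendices.

\section{Fuzzy Relational Clustering in high dimensions}\label{sec:frc}

A \emph{fuzzifier} is a continuous function $t:[0,1]\to[0,1]$ with $t(0)=0$ and $t(1)=1$ that is twice continuously differentiable on $(0,1)$, with $t'>0$ and $t''>0$ there. We take $c=2$ throughout. Given dissimilarities $R_{jk}$, FRC minimises
\begin{equation}\label{eq:frc}
J(\bU)=\sum_{i=1}^2\frac{\sum_{j,k=1}^n t(u_{ij})t(u_{ik})R_{jk}}{2\sum_{l=1}^n t(u_{il})}
\end{equation}
over $\bU\in[0,1]^{2\times n}$ with $u_{1j}+u_{2j}=1$. An empty cluster contributes zero. We often describe $\bU$ by the vector $\bs\in[-1,1]^n$ with entries $s_j=u_{1j}-u_{2j}$ and mean $\bar s$. The uniform solution is $\bs=\mathbf 0$.

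As in \cite{costa2026}, the dissimilarities are $R_{jk}=K_{jj}+K_{kk}-2K_{jk}$ for a positive semi-definite Gram matrix $\mathbf K$. Let $\bH=\mathbf I_n-\one\one^\top/n$ and $\Kb=\bH\mathbf K\bH$, and let $\phi_1,\dots,\phi_n$ be the centred feature vectors, whose Gram matrix is $\Kb$. The $i$th summand of \eqref{eq:frc} is then $\mathcal C(\bw)$ with $w_j=t(u_{ij})$, where
\begin{equation}\label{eq:cost}
\mathcal C(\bw)=\min_{v}\sum_j w_j\|\phi_j-v\|^2=\sum_j w_j\bar K_{jj}-\frac{\bw^\top\Kb\bw}{\one^\top\bw}.
\end{equation}
In particular, $\mathcal C$ is non-decreasing in each weight. Multiplying $t$ or $\mathbf K$ by a positive number does not change the minimisers of $J$.

\subsection{Data and kernels}

Fix $\beta,\rho>0$ and let $n\to\infty$ with $p/n\to\beta$. The rows of $\bX\in\R^{n\times p}$ are
\begin{equation*}
\bx_j=y_j\bmu+\bz_j,\qquad y_j\sim\mathrm{Unif}\{-1,1\},\quad \bz_j\sim\mathcal N(\mathbf 0,\mathbf I_p),\quad \bmu\sim\mathcal N\Big(\mathbf 0,\frac{\rho}{\beta n}\mathbf I_p\Big),
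\end{equation*}
with all these variables independent. Thus $\|\bmu\|^2\to\rho$, and $\rho$ measures the signal strength. Limits of random quantities, and the symbols $o$ and $O$, are understood in probability. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Anything chosen as a function of $\bX$ is chosen measurably.

We assume that $\mathbf K$ is a function of $\bX$ and that, after rescaling,
\begin{equation}\label{eq:K}
\big\|\Kb-\bH(\bX\bX^\top+\eta p\,\mathbf I_n)\bH\big\|=o(n)\quad\text{for a constant }\eta\ge0.
\end{equation}
The linear kernel, which gives FCM, has $\eta=0$. The Gaussian kernel with any fixed bandwidth $\theta$, applied to the normalised observations $\bx_j/\|\bx_j\|$, satisfies \eqref{eq:K} with $\eta=\theta^2(e^{1/\theta^2}-1)-1$. This is a linearisation of the kind found by El Karoui \cite{elkaroui2010}, and we verify it in \ref{app:kernel}. Standard Gaussian estimates and \eqref{eq:K} give
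\begin{equation}\label{eq:basic}
\|\bX\|=O(\sqrt n),\qquad\|\Kb\|=O(n),\qquad\max_j|\bar K_{jj}/d_n-1|\to0,\quad d_n=(1+\eta)p.
\end{equation}

\subsection{Posterior consistency}

Cluster labels are defined only up to a swap. We therefore compare the matrix $\bU^\top\bU$, which also underlies the Frobenius Rand index \cite{andrews2022}, with the posterior probabilities that two objects belong together. A sequence of fuzzy partitions is \emph{posterior consistent} if
\begin{equation}\label{eq:pc}
\frac1{n^2}\sum_{j,k}\Big(\sum_{i=1}^2u_{ij}u_{ik}-\PP(y_j=y_k\mid\bX)\Big)^2=\frac{\|\bs\bs^\top-\bPi\|_F^2}{4n^2}\longrightarrow0,
\end{equation}
where $\bPi=\E[\by\by^\top\mid\bX]$. Such partitions predict co-membership with asymptotically the smallest mean squared error of any method.

We need several constants. From now on $G\sim\mathcal N(0,1)$ has density $\varphi$ and distribution function $\Phi$, and $y$ is an independent uniform sign. Put $\kappa=\beta/\rho$ and $\psi(x)=\E\tanh(x+\sqrt x\,G)$. By Lemma~\ref{lem:scalar}(iii), the function
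\begin{equation}\label{eq:fp}
x\longmapsto\frac{\rho\,\psi(x)}{x\,(\kappa+\psi(x))}
\end{equation}
decreases strictly on $(0,\infty)$ from $\rho^2/\beta$ to $0$. If $\rho^2>\beta$, let $\gamma$ be the point at which it equals one. Otherwise let $\gamma=0$. Define
\begin{equation}\label{eq:const}
\begin{gathered}
q=\psi(\gamma),\qquad a=\frac1{1+\kappa},\qquad b=\rho-\gamma,\\
\alpha_1=\frac{2}{a(1+\eta)},\qquad\alpha_2=\frac{4(b/a+\eta\beta)}{1+\eta}.
\end{gathered}
\end{equation}
We also write $\Lambda_*=\kappa+q$, $h=\gamma/\sqrt\rho$ and $\sigma=(\gamma-h^2)^{1/2}$. The definition of $\gamma$ gives
\begin{equation}\label{eq:ident}
\gamma\Lambda_*=\rho q,\qquad b\Lambda_*=\beta,\qquad\sigma^2=\gamma b/\rho=\beta q/\Lambda_*^2.
\end{equation}
In particular $b$, $\alpha_1$ and $\alpha_2$ are positive. Finally, for fuzzifiers $t_n$ and $u\in(0,1)$, set
\begin{equation}\label{eq:Gamma}
\Gamma_n(u)=p\log\frac{t_n'(u)}{t_n'(1-u)},\qquad\Gamma(u)=\alpha_1\log\frac u{1-u}+\alpha_2(2u-1).
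\end{equation}
Both functions are increasing and vanish at $1/2$.

\section{Global analysis}\label{sec:global}

Let $I(s)=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s)$, so that $I'=\artanh$, and let $P(s)=I(s)+bs^2/2$. We will see that when $\Gamma_n\to\Gamma$, minimising $J$ leads to maximising
\begin{equation}\label{eq:Gn}
\cG_n(\bs)=\frac a{2n^2}\|\bX^\top\tilde\bs\|^2-\frac1n\sum_jP(s_j),\qquad\tilde\bs=\frac{\bH\bs}{\sqrt{1-\bar s^2}},
\end{equation}
where $\tilde\bs=\mathbf 0$ if $|\bar s|=1$. A direct calculation shows that
\begin{equation}\label{eq:tilde}
0\le\frac{\|\bs\|^2-\|\tilde\bs\|^2}n\le\bar s^2.
\end{equation}
We first solve the scalar problem that describes $\cG_n$ in the limit.

\subsection{The limiting problem}

Consider a law of $(y,Z_0,Z_1,s)$ on $\{-1,1\}\times\R^2\times[-1,1]$ with finite second moments. Write
\begin{equation*}
\bar s=\E s,\quad D=1-\bar s^2,\quad Q=\E s^2,\quad V=\Var s,\quad M=\Cov(y,s),\quad A_k=\Cov(Z_k,s),
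\end{equation*}
and define
\begin{equation}\label{eq:G}
\cG=\frac a{2D}\Big[(A_0+\sqrt\rho\,M)^2+(A_1+\sqrt{\beta V})^2\Big]-\E P(s),
\end{equation}
with $\cG=a\beta/2-P(1)$ if $D=0$.

This functional is upper semicontinuous for the Wasserstein distance $W_2$. Indeed, it is continuous where $D>0$. Moreover $V\le D$ and $\E|s-\bar s|\le D$, so for $\zeta\in\{y,Z_0,Z_1\}$ and every $L>0$,
\begin{equation*}
|\Cov(\zeta,s)|/\sqrt D\le L\sqrt D+\big(\E[\zeta^2;|\zeta|>L]\big)^{1/2}.
\end{equation*}
Hence, along a $W_2$-convergent sequence with $D\to0$, the first term of \eqref{eq:G} has upper limit at most $a\beta/2$.

Let $\mathcal P$ be the set of laws under which $y$ is a uniform sign and $(Z_0,Z_1)\sim\mathcal N(\mathbf 0,\mathbf I_2)$ is independent of $y$. It is compact for $W_2$. Put $\xi=\sqrt\rho\,y+Z_0$.

\begin{theorem}\label{thm:limit}
Let $\rho^2>\beta$. The maximisers of $\cG$ on $\mathcal P$ are exactly the two laws with $s=\tanh(\pm h\xi+\sigma Z_1)$. The maximum is
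\begin{equation*}
g_*=\frac{\gamma}{2a}-\E P\big(\tanh(\gamma+\sqrt\gamma\,G)\big).
\end{equation*}
\end{theorem}

\begin{proof}
A maximiser exists by compactness and upper semicontinuity.

\emph{Step 1: the maximum is positive.} Let $\nu_0^2=(\rho^2-\beta)/(\rho+\beta)$ with $\nu_0>0$. Then $1+\nu_0^2=a(1+\rho)$, and $G_0=\big(\sqrt\rho\,\nu_0Z_0+\sqrt{\beta(1+\nu_0^2)}\,Z_1\big)/\rho$ is standard normal. For $s=\tanh(\epsilon(\nu_0y+G_0))$ and $\epsilon\downarrow0$,
\begin{equation*}
\cG/\epsilon^2\to\tfrac a2(1+\rho)^2-\tfrac a2(1+b)(1+\rho)=\tfrac a2(1+\rho)\gamma>0.
\end{equation*}
Every law with $V=0$ has $\cG\le0$; when $D=0$ this follows from $b=\beta/\Lambda_*\ge a\beta$. A maximiser therefore has $D\ge V>0$.

\emph{Step 2: first-order conditions.} Fix a maximiser. Changing the signs of $y$ and $Z_0$ if necessary, assume $M\ge0$. Put
\begin{equation*}
B=(\rho M^2+\beta V)^{1/2},\qquad \mathbf e=(\sqrt\rho\,M,\sqrt{\beta V})/B.
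\end{equation*}
The bracket in \eqref{eq:G} equals $\|(A_0,A_1)+B\mathbf e\|^2$. Rotating $(Z_0,Z_1)$ changes only the direction of $(A_0,A_1)$, so $(A_0,A_1)=A\mathbf e$ with $A\ge0$. Let $G=\langle\mathbf e,(Z_0,Z_1)\rangle$. Then $(y,G,s)$ maximises
\begin{equation*}
\cG_1=\frac a{2D}(A+B)^2-\E P(s),\qquad A=\E[Gs],
\end{equation*}
among laws with the same marginal of $(y,G)$ and with $V>0$. This is because each such law extends to an element of $\mathcal P$ with $\cG=\cG_1$, by adding an independent Gaussian coordinate orthogonal to its own vector $\mathbf e$. Define
\begin{equation*}
r=\frac{a(A+B)}D,\quad\Lambda=\frac Br,\quad\nu=\frac{\rho M}B,\quad\omega=b-\frac\beta\Lambda,\quad\tau=\bar s\Big(\frac{A+B}D-\frac\beta B\Big),
\end{equation*}
and $Y=\nu y+G$. Near the maximiser, $\cG_1$ is a smooth function of the linear statistics $A$, $M$, $\bar s$, $Q$ and $\E I(s)$. Its partial derivatives are $r$, $r\nu$, $r\tau$, $-\omega/2$ and $-1$. Mixing the maximiser with a small amount of any other law shows that, almost surely,
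\begin{equation*}
s=f(Y+\tau),\qquad f(x)=\operatorname*{arg\,max}_{|u|\le1}\{rxu-\omega u^2/2-I(u)\}.
\end{equation*}
For $x>0$ the maximum is attained in $(0,1)$, at a solution of
\begin{equation}\label{eq:f}
\artanh u+\omega u=rx.
\end{equation}
The left side is convex on $[0,1)$, vanishes at $0$ and is unbounded, so it takes each positive value exactly once. Hence $f$, with $f(0)=0$, is odd, increasing, and concave on $(0,\infty)$. Thus Lemmas~\ref{lem:scalar} and~\ref{lem:balance} apply to it. Write $F(x)=\E f(x+G)$.

\emph{Step 3: the clusters have equal size.} Suppose $\tau\ne0$. After changing the signs of $y$, $G$ and $s$, we may assume $\tau>0$, and then $\bar s>0$ by Lemma~\ref{lem:balance}. Since $B=\nu M+\beta V/B$ and $V\le D$,
\begin{equation*}
\tau(1-\bar s^2)\le\bar s\,(A+\nu M)=\bar s\,\E[Ys].
\end{equation*}
Thus $\tau\le\bar s\,\E[(Y+\tau)s]\le\E f(Y+\tau)\,\E|Y+\tau|$, which contradicts Lemma~\ref{lem:balance}. So $\tau=0$. Consequently $\bar s=0$, $D=1$, $V=Q$, $M=F(\nu)$ and $A=F'(\nu)$.

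\emph{Step 4: three inequalities.} Let $B_*=\sqrt\gamma\,\Lambda_*$. Let $N=F(\nu)/\nu$, with $N=F'(0)$ if $\nu=0$. We claim that
\begin{equation}\label{eq:three}
\nu^2\le\gamma,\qquad Q\ge q\,B^2/B_*^2,\qquad A\le N\le B/\rho.
\end{equation}
Since $M=\E[\tanh(\nu Y)f(Y)]$, the Cauchy--Schwarz inequality gives $M^2/Q\le\psi(\nu^2)$. Hence
\begin{equation*}
\nu^2=\frac{\rho M^2/Q}{\kappa+M^2/Q}\le\frac{\rho\,\psi(\nu^2)}{\kappa+\psi(\nu^2)},
\end{equation*}
and the first claim follows from the monotonicity of \eqref{eq:fp}. Next, $\beta Q=B^2(1-\nu^2/\rho)\ge B^2b/\rho$, while $\beta q=B_*^2b/\rho$ by \eqref{eq:ident}. This gives the second claim.

Concavity of $F$ gives $A\le N$. If $\nu>0$, then $N=M/\nu=B/\rho$. If $\nu=0$, we compare $s$ with $s_\epsilon=f(\epsilon y+G)$, which has mean zero and $M_\epsilon=F(\epsilon)=A\epsilon+O(\epsilon^3)$. Its statistics $A_\epsilon$ and $Q_\epsilon$ are smooth and even in $\epsilon$, so they change by $O(\epsilon^2)$. Let $L(x)$ be the maximum value in the definition of $f(x)$. Then $L$ is even and Lipschitz with $L'=rf$ almost everywhere, so
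\begin{equation*}
rA_\epsilon-\tfrac\omega2Q_\epsilon-\E I(s_\epsilon)=\E L(\epsilon+G)-r\epsilon M_\epsilon=\E L(G)-\tfrac12rA\epsilon^2+o(\epsilon^2).
\end{equation*}
The derivative of $\cG_1$ with respect to $M^2$ is $r\rho/(2B)$. Therefore $\cG_1$ changes by $\frac12rA(\rho A/B-1)\epsilon^2+o(\epsilon^2)$. Since $A>0$, maximality gives $N=A\le B/\rho$.

\emph{Step 5: the numbers $\omega$, $\Lambda-\Lambda_*$ and $Q-q$ have the same sign.} Put $\chi=A/r$. The definitions and \eqref{eq:ident} give
\begin{equation*}
\Lambda=1+\kappa-\chi,\qquad\Lambda-\Lambda_*=\omega\Lambda/b.
\end{equation*}
We next show that $1-Q-\chi=\omega\chi_2$ for some $\chi_2\le\chi$. If $\omega>-1$, then $f$ is smooth, and differentiating \eqref{eq:f} gives
\begin{equation*}
\chi=\E\frac{1-s^2}{1+\omega(1-s^2)},\qquad\text{so we may take}\qquad\chi_2=\E\frac{(1-s^2)^2}{1+\omega(1-s^2)}.
\end{equation*}
If $\omega\le-1$, we take $\chi_2=(\chi-(1-Q))/|\omega|$. In both cases
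\begin{equation*}
Q-q=\Lambda-\Lambda_*-\omega\chi_2=\omega\,(\Lambda/b-\chi_2).
\end{equation*}
By \eqref{eq:three}, $\chi_2\le\chi\le\Lambda/\rho<\Lambda/b$. This proves the assertion, including the case where the three numbers vanish.

\emph{Step 6: conclusion.} We use the functions $N_0$ and $Q_0$ of Lemma~\ref{lem:scalar}. They satisfy $N_0(\sqrt\gamma,\sqrt\gamma)=q/\sqrt\gamma=B_*/\rho$ and $Q_0(\sqrt\gamma,\sqrt\gamma)=q$.

Suppose $\omega<0$. Then $f(x)\ge\tanh(rx)$ for $x>0$, so \eqref{eq:three} and \eqref{eq:intF} give
\begin{equation*}
B/\rho\ge N\ge N_0(r,\nu)\ge N_0(r,\sqrt\gamma).
\end{equation*}
If $r\le\sqrt\gamma$, dividing by $r$ gives $\Lambda\ge\Lambda_*$, because $N_0/r$ decreases in $r$. If $r>\sqrt\gamma$, then $B>B_*$, and $Q>q$ by \eqref{eq:three}. Both conclusions contradict Step 5.

Hence $\omega\ge0$, $\Lambda\ge\Lambda_*$ and $Q\ge q$. Now $|f(x)|\le|\tanh(rx)|$, and therefore
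\begin{equation*}
qr^2/\gamma\le qB^2/B_*^2\le Q\le Q_0(r,\nu)\le Q_0(r,\sqrt\gamma).
\end{equation*}
Since $Q_0/r^2$ decreases strictly in $r$, this forces $r\le\sqrt\gamma$. But then $q\le Q\le Q_0(r,\nu)\le q$. It follows that $r=\nu=\sqrt\gamma$ and $Q=q$, and so $\omega=0$. Thus $s=\tanh(\gamma y+\sqrt\gamma\,G)$. Finally, $\mathbf e=(\nu/\sqrt\rho,\sqrt{1-\nu^2/\rho})$ gives $\sqrt\gamma\,G=hZ_0+\sigma Z_1$, and $\frac a2(A+B)^2=\gamma/(2a)$. Undoing the sign change in Step 2 gives the second maximiser.
\end{proof}

\subsection{From the clustering objective to the limiting problem}

The next proposition transfers Theorem~\ref{thm:limit} to finite samples and identifies the solution with the posterior. It is proved in \ref{app:finite} and \ref{app:post}.

\begin{proposition}\label{prop:finite}
\textup{(i)} Let $\rho^2>\beta$. Then $\max\cG_n\to g_*$. If $\bs=\bs(\bX)$ satisfies $\cG_n(\bs)\ge g_*-o(1)$, then $\|\bs\bs^\top-\bPi\|_F=o(n)$. Moreover, for suitable random signs $\epsilon_n$, the empirical law of $(y_j,\epsilon_ns_j)$ converges to the law of $(y,\tanh(\gamma y+\sqrt\gamma\,G))$.

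\textup{(ii)} If $\rho^2\le\beta$, then $\|\bPi\|_F=o(n)$.
\end{proposition}

To connect $J$ with $\cG_n$, we normalise the fuzzifier as $\tilde t=t_n/(2t_n(1/2))$ and write $\tilde J$ for the corresponding objective. At the uniform solution, $\tilde J=\Tr\Kb$. We will twice use the following fact: if $\Gamma_n(u)/p\to0$ for every $u$, then for every $\delta>0$,
\begin{equation}\label{eq:linear}
\sup_{\delta\le u\le1-\delta}|\tilde t'(u)-1|\to0,\qquad\sup_{0\le u\le1-\delta}|\tilde t(u)-u|\to0.
\end{equation}
Indeed, on $[\delta,1-\delta]$ the increasing function $t_n'$ varies by the factor $e^{\Gamma_n(1-\delta)/p}\to1$, and on $(0,\delta]$ it lies between $0$ and $t_n'(1/2)$. Integrating gives $2t_n(1/2)/t_n'(1/2)\to1$, and then \eqref{eq:linear}.

\begin{lemma}\label{lem:reduce}
Suppose that $\Gamma_n(u)\to\Gamma(u)$ for every $u\in(0,1)$, and let $\hat\bs$ be a global minimiser of $J$. There is $\hat\bs'=\hat\bs'(\bX)\in[-1,1]^n$ with $\|\hat\bs'-\hat\bs\|_\infty\to0$ such that, for every $\delta\in(0,1)$,
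\begin{equation*}
\cG_n(\hat\bs')\ge\sup_{\|\bs\|_\infty\le1-\delta}\Big\{\cG_n(\bs)-\frac{a\eta\beta}2\bar s^2\Big\}-o(1).
\end{equation*}
Here $a$ and $b$ may be any positive constants, provided the same values are used in $\alpha_1$, $\alpha_2$ and $\cG_n$.
\end{lemma}

\begin{proof}
By monotonicity, $\Gamma_n\to\Gamma$ uniformly on compact subsets of $(0,1)$, and \eqref{eq:linear} holds. With $u=(1+s)/2$, put $P_n(s)=p[\tilde t(u)+\tilde t(1-u)-1]$. This function is even and convex, vanishes at $0$, and satisfies
\begin{equation*}
P_n'(s)=\tfrac p2\,\tilde t'(1-u)\big(e^{\Gamma_n(u)/p}-1\big)\to\Gamma(u)/2
\end{equation*}
locally uniformly. So $P_n$ converges locally uniformly on $(-1,1)$ to
\begin{equation*}
P_\infty(s)=\alpha_1I(s)+\frac{\alpha_2}4s^2=\frac{(2/a)P(s)+\eta\beta s^2}{1+\eta}.
\end{equation*}
By monotonicity, $\check P_n=\min\{P_n,P_\infty(1)\}$ converges to $P_\infty$ uniformly on $[-1,1]$. With probability tending to one, $\check P_n=P_n$ on $[-1+\delta,1-\delta]$.

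Take any $\bU$. For each $j$, lower the larger of the weights $\tilde t(u_{1j})$, $\tilde t(u_{2j})$ until their sum is $1+\check P_n(s_j)/p$. Write the new weights as $w_{ij}=u'_{ij}(1+\check P_n(s_j)/p)$. This defines a fuzzy partition $\bU'$, with vector $\bs'$. The smaller weight is unchanged, so \eqref{eq:linear} gives $\|\bs'-\bs\|_\infty\to0$, uniformly in $\bU$. By \eqref{eq:cost},
\begin{equation*}
\tilde J(\bU)\ge\mathcal C(\bw_1)+\mathcal C(\bw_2)=\Tr\Kb+\sum_j\check P_n(s_j)\frac{\bar K_{jj}}p-\sum_{i=1}^2\frac{\bw_i^\top\Kb\bw_i}{\one^\top\bw_i},
\end{equation*}
with equality when no weight was lowered.

We have $0\le w_{ij}-u'_{ij}\le P_\infty(1)u'_{ij}/p$, $\|\bu_i'\|^2\le\one^\top\bu_i'$ and $\|\Kb\|=O(n)$. Replacing $\bw_i$ by $\bu_i'$ therefore changes the last sum by $O(1)$. Since $\Kb\one=\mathbf 0$, that sum then equals $(\tilde\bs')^\top\Kb\tilde\bs'/n$. Using \eqref{eq:K} and \eqref{eq:basic}, we obtain, uniformly in $\bU$,
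\begin{equation*}
\frac{\mathcal C(\bw_1)+\mathcal C(\bw_2)-\Tr\Kb}n=-\frac2a\cG_n(\bs')+\eta\beta\,\frac{\|\bs'\|^2-\|\tilde\bs'\|^2}n+o(1).
\end{equation*}
If $\|\bs\|_\infty\le1-\delta$, then no weight is lowered and $\cG_n(\bs')=\cG_n(\bs)+o(1)$ uniformly. Comparing such an $\bs$ with the minimiser $\hat\bs$ and applying \eqref{eq:tilde} proves the lemma.
\end{proof}

\subsection{A characterisation of posterior consistency}

We first introduce the \emph{tilted power fuzzifier}
\begin{equation}\label{eq:tp}
t_{\mathrm{tp}}(u)=u^{1+\alpha_1/p}\exp\Big(\frac{\alpha_2(u-1)}{2p}\Big).
\end{equation}
With $k_1=\alpha_1/p$ and $k_2=\alpha_2/(2p)$, its derivative is $u^{k_1}e^{k_2(u-1)}(1+k_1+k_2u)$. Each factor is positive and has positive derivative, so $t_{\mathrm{tp}}$ is a fuzzifier. The first factor contributes $\alpha_1\log\frac u{1-u}$ to $\Gamma_n(u)$, and each of the other two contributes $\alpha_2(2u-1)/2+O(1/p)$. Hence $\Gamma_n-\Gamma\to0$ uniformly for this fuzzifier.

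\begin{theorem}\label{thm:main}
Let $\rho^2>\beta$ and let the kernel satisfy \eqref{eq:K}. Let $t_n$ be any sequence of fuzzifiers, possibly depending on $\bX$, and let $\hat\bU$ be any global minimiser of \eqref{eq:frc}. The following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] $\hat\bU$ is posterior consistent.
\item[\textup{(b)}] $\Gamma_n(u)\to\Gamma(u)$ for every $u\in(0,1)$, with $\alpha_1$ and $\alpha_2$ given by \eqref{eq:const}.
\end{enumerate}
When they hold, and after a possible swap of the two clusters, the empirical law of $(y_j,\hat u_{1j})$ converges to the law of $(y,u_*)$, where $u_*=\frac12\big(1+\tanh(\gamma y+\sqrt\gamma\,G)\big)$.
\end{theorem}

\begin{proof}
Assume (b). Let $\bs^\circ$ maximise $\cG_n$. By Proposition~\ref{prop:finite}, its mean tends to zero and $\cG_n(\bs^\circ)\to g_*$. Since $P$ increases with $|s|$, we have $\cG_n((1-\delta)\bs^\circ)\ge g_*-C\delta-o(1)$ for a constant $C$. Inserting this vector into Lemma~\ref{lem:reduce} and letting $\delta\downarrow0$ gives $\cG_n(\hat\bs')\ge g_*-o(1)$. Proposition~\ref{prop:finite} applies to $\hat\bs'$, and $\|\hat\bs'-\hat\bs\|_\infty\to0$. This proves (a) and the last assertion.

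Now assume (a). Let $\bU^{\mathrm{tp}}$, with vector $\bs^{\mathrm{tp}}$, be a global minimiser for $t_{\mathrm{tp}}$. It is posterior consistent by the first part. The inequality $\|\bs-\bs'\|^2\|\bs+\bs'\|^2\le2\|\bs\bs^\top-\bs'\bs'^\top\|_F^2$ shows that, after a possible swap, $\|\hat\bs-\bs^{\mathrm{tp}}\|^2=o(n)$. So the empirical law of $\hat u_{1j}$ converges to that of $u_*$. This law is symmetric about $1/2$ and has a positive density on $(0,1)$. Below, ``for most $j$'' means uniformly over all but $o(n)$ indices.

Let $w_{ij}=\tilde t(\hat u_{ij})$, $v_i=\sum_jw_{ij}\phi_j/\sum_jw_{ij}$ and $d_{ij}=\|\phi_j-v_i\|^2$. By \eqref{eq:cost} and global optimality,
\begin{equation}\label{eq:pointwise}
\hat u_{1j}\ \text{ minimises }\ u\mapsto\tilde t(u)d_{1j}+\tilde t(1-u)d_{2j}\ \text{ on }[0,1].
\end{equation}
If $0<\hat u_{1j}<1$ and both distances are positive, this gives
\begin{equation}\label{eq:station}
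\Gamma_n(\hat u_{1j})=p\log(d_{2j}/d_{1j}).
\end{equation}

\emph{Step 1: the fuzzifier is almost linear.} By \eqref{eq:basic}, $\|v_i\|^2\le\max_j\bar K_{jj}=O(n)$ and $\sum_j\langle\phi_j,v_i\rangle^2\le\|\Kb\|\,\|v_i\|^2=O(n^2)$. Hence
\begin{equation}\label{eq:dmost}
d_{ij}=(d_n+\|v_i\|^2)(1+o(1))\quad\text{for most }j.
\end{equation}
By \eqref{eq:station}, $\Gamma_n(\hat u_{1j})/p=c_n+o(1)$ for most $j$, where $c_n$ does not depend on $j$. For each $u\in(0,1)$, a positive fraction of the $\hat u_{1j}$ lies on either side of $u$. Monotonicity thus gives $\Gamma_n(u)/p=c_n+o(1)$. Taking $u=1/2$ shows that $c_n\to0$, so \eqref{eq:linear} holds.

\emph{Step 2: the centres are determined by the memberships.} By \eqref{eq:linear}, the weights $w_{ij}$ of the indices covered by \eqref{eq:dmost} sum to at least $n(1/2-o(1))$ in each cluster. Comparison with the uniform solution gives
\begin{equation*}
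nd_n(1+o(1))=\Tr\Kb\ge\sum_{i,j}w_{ij}d_{ij}\ge n(1-o(1))\Big(d_n+\frac{\|v_1\|^2+\|v_2\|^2}2\Big).
\end{equation*}
So $\|v_i\|^2=o(n)$, and therefore $d_{ij}=d_n(1+o(1))$ uniformly over all $j$. Comparing with $u=1/2$ in \eqref{eq:pointwise} now gives $w_{1j}+w_{2j}\le1+o(1)$ for all $j$. Together with \eqref{eq:linear} and the absence of atoms in the law of $u_*$, this yields $\|\bw_i-\hat\bu_i\|^2=o(n)$. Since $\sum_j\phi_j=0$ and $\|\Kb\|=O(n)$, it follows that
\begin{equation*}
\|v_1-v\|+\|v_2+v\|\to0,\qquad\text{where}\quad v=\frac1n\sum_js^{\mathrm{tp}}_j\phi_j,\quad\|v\|=O(1).
\end{equation*}

\emph{Step 3: identification of the limit.} We have $d_{2j}-d_{1j}=2\langle\phi_j,v_1-v_2\rangle+\|v_2\|^2-\|v_1\|^2$. Also $n^{-1}\sum_j\langle\phi_j,x\rangle^2=O(\|x\|^2)$ uniformly in $x$. Thus \eqref{eq:station} gives
\begin{equation*}
\Gamma_n(\hat u_{1j})=\frac{4\langle\phi_j,v\rangle}{1+\eta}+o(1)\quad\text{for most }j.
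\end{equation*}
The same argument applies to $t_{\mathrm{tp}}$ and $\bU^{\mathrm{tp}}$, with the same vector $v$. Therefore, for most $j$,
\begin{equation*}
\Gamma_n(\hat u_{1j})=\Gamma(u_{1j}^{\mathrm{tp}})+o(1)=\Gamma(\hat u_{1j})+o(1).
\end{equation*}
Every subinterval of $(0,1)$ contains a positive fraction of the $\hat u_{1j}$. As $\Gamma_n$ is increasing and $\Gamma$ is continuous, (b) follows.
\end{proof}

The limiting law satisfies $\PP(y=1\mid u_*)=u_*$. So among the objects with membership near $u$ in a cluster, a fraction near $u$ truly belongs to it. Hardening the partition misclassifies a fraction $\Phi(-\sqrt\gamma)$ of the objects in the limit.

\begin{corollary}\label{cor:fail}
Under the assumptions of Theorem~\ref{thm:main}, global minimisers are not posterior consistent for the power, complementary root, exponential or quadratic fuzzifier,
\begin{equation*}
u^m,\qquad1-(1-u)^{1/m},\qquad\frac{e^{mu}-1}{e^m-1},\qquad mu^2+(1-m)u,
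\end{equation*}
for any rule $m=m_n(\bX)$ that selects an admissible parameter.
\end{corollary}

\begin{proof}
The four functions $\Gamma_n(u)$ are
\begin{equation*}
p(m-1)\log\frac u{1-u},\quad\ p\Big(1-\frac1m\Big)\log\frac u{1-u},\quad\ pm(2u-1),\quad\ 2p\artanh(m(2u-1)).
\end{equation*}
In the last case a finite limit requires $m=O(1/p)$, and then $\Gamma_n(u)=2pm(2u-1)+o(1)$. So every finite limit is a multiple of just one of the functions $\log\frac u{1-u}$ and $2u-1$. These functions are linearly independent and $\alpha_1,\alpha_2>0$, so (b) fails.
\end{proof}

Each of the four families thus supplies one of the two required terms and misses the other. The corollary holds for every $\eta$, so no fixed bandwidth of the normalised Gaussian kernel repairs the defect. For FCM, the exponent in \eqref{eq:tp} is approximately $1+2/p+2/(n\rho)$, in line with the dependence on dimension observed in \cite{schwammle2010,winkler2011}.

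\section{Proposed fuzzifier selection algorithm}\label{sec:alg}

The constants in \eqref{eq:tp} depend on the unknown signal strength $\rho$. We estimate it from the matrix
\begin{equation*}
\mathbf F=\frac1n\mathbf D^{-1/2}\Kb\mathbf D^{-1/2},\qquad\mathbf D=\mathrm{diag}(\Kb),
\end{equation*}
whose leading eigenvalue decides the stability of the uniform solution in \cite{costa2026}. Algorithm~\ref{alg:main} needs this one eigenvalue and one scalar root search. It has no tuning parameter.

\begin{algorithm}[ht]
\caption{Spectral fuzzifier selection}\label{alg:main}
\begin{algorithmic}[1]
\Require Gram matrix $\mathbf K$, dimension $p$, kernel constant $\eta$.
\Ensure A fuzzifier.
\State $\hat\beta\gets p/n$
\State $\hat\ell\gets\max\big\{(1+\eta)\,p\,\lambda_{\max}(\mathbf F)-\eta\hat\beta,\ (1+\hat\beta^{1/2})^2\big\}$
\State $\hat\rho\gets$ the solution $\hat\rho\ge\hat\beta^{1/2}$ of $(1+\hat\rho)(1+\hat\beta/\hat\rho)=\hat\ell$
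\State Compute $\gamma$, $\alpha_1$ and $\alpha_2$ from \eqref{eq:fp} and \eqref{eq:const}, with $(\hat\beta,\hat\rho)$ in place of $(\beta,\rho)$.
\State \Return the tilted power fuzzifier \eqref{eq:tp}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adaptive}
Let $\beta,\rho>0$ be arbitrary and let the kernel satisfy \eqref{eq:K}. With the fuzzifier returned by Algorithm~\ref{alg:main}, every sequence of global minimisers $\hat\bU$ of \eqref{eq:frc} is posterior consistent, and
\begin{equation*}
\frac1n\sum_j\Big(\hat u_{1j}-\frac12\Big)^2\to\frac q4.
\end{equation*}
In particular, $\hat\bU$ approaches the uniform solution in mean square if and only if $\rho^2\le\beta$.
\end{theorem}

\begin{proof}
Put $\rho_0=\max\{\rho,\sqrt\beta\}$. In an orthonormal basis of $\one^\perp$, the matrix $\bH\bX$ is a standard Gaussian $(n-1)\times p$ matrix plus an independent rank-one matrix of squared norm $n(\rho+o(1))$. For such a matrix, Benaych-Georges and Nadakuditi \cite{benaych2012} show that
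\begin{equation*}
\|\bH\bX\|^2/n\to\ell=(1+\rho_0)(1+\beta/\rho_0).
\end{equation*}
By \eqref{eq:K} and \eqref{eq:basic}, $(1+\eta)p\lambda_{\max}(\mathbf F)\to\ell+\eta\beta$. Hence $\hat\rho\to\rho_0$. The strict monotonicity of \eqref{eq:fp} makes $\gamma$ continuous in $(\beta,\rho)$. So $\Gamma_n$ converges to the function $\Gamma$ defined by $(\beta,\rho_0)$. If $\rho^2>\beta$, Theorem~\ref{thm:main} completes the proof.

If $\rho^2\le\beta$, the limiting constants are $a=1/(1+\sqrt\beta)$ and $b=\sqrt\beta$, so that $a\ell=1+b$. Lemma~\ref{lem:reduce}, with the competitor $\bs=\mathbf 0$, gives $\cG_n(\hat\bs')\ge-o(1)$. Put $Q=\|\hat\bs'\|^2/n$. From \eqref{eq:tilde} and $I(s)\ge s^2/2+s^4/12$,
\begin{equation*}
\cG_n(\hat\bs')\le\frac{a\ell-1-b}2\,Q-\frac{Q^2}{12}+o(1)=-\frac{Q^2}{12}+o(1).
\end{equation*}
Thus $\|\hat\bs\|^2/n\to0=q$, and Proposition~\ref{prop:finite}(ii) gives \eqref{eq:pc}.
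\end{proof}

When $\rho^2\le\beta$, every estimator $\bs(\bX)\in[-1,1]^n$ satisfies $\E\langle\by,\bs\rangle^2=\E\,\bs^\top\bPi\bs=o(n^2)$. So the minimisers collapse only when no method can find a partition correlated with the true one.

\section{Conclusion}\label{sec:conclusion}

For two high-dimensional Gaussian clusters, we have determined exactly which fuzzifiers make the optimal memberships of FRC agree with the posterior probabilities. The condition fixes the limit of $p\log(t'(u)/t'(1-u))$, and the kernel affects it only through one constant. The four families studied in \cite{costa2026} cannot meet it. The tilted power fuzzifier does, and its parameters can be read from the leading eigenvalue of $\mathbf F$. The results also show that uniform collapse should not always be prevented, since below the threshold the uniform solution is the correct answer.

The analysis has limitations. It concerns two balanced spherical clusters and kernels that satisfy \eqref{eq:K}, and it gives no finite-sample rates. It describes global minimisers, and does not show that the usual alternating algorithm finds them. For more than two clusters, the comparison inequality of \ref{app:finite} does not apply in the same form, and the corresponding characterisation remains open.

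\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}

\section{Scalar inequalities}\label{app:scalar}

In this appendix, $f:\R\to[-1,1]$ is odd, non-decreasing, concave on $(0,\infty)$ and not identically zero. It may jump at $0$. We write
\begin{equation}\label{eq:intF}
F(x)=\E f(x+G)=\int_0^\infty f(z)\,[\varphi(z-x)-\varphi(z+x)]\,\mathrm dz.
\end{equation}
The bracket is positive for $x,z>0$.

\begin{lemma}\label{lem:scalar}
\textup{(i)} $F$ is smooth and odd, $F'>0$, and $F$ is concave on $[0,\infty)$.

\textup{(ii)} For $r>0$ and $\nu\ge0$, let
\begin{equation*}
N_0(r,\nu)=\nu^{-1}\E\tanh(r(\nu+G)),\qquad Q_0(r,\nu)=\E\tanh^2(r(\nu+G)),
\end{equation*}
with $N_0(r,0)$ defined by continuity. Then $N_0$ is non-increasing in $\nu$, and $Q_0$ is strictly increasing in $\nu$. Both are strictly increasing in $r$, while $N_0/r$ and $Q_0/r^2$ are strictly decreasing in $r$.

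\textup{(iii)} $\psi(\nu^2)=\nu N_0(\nu,\nu)=Q_0(\nu,\nu)$. The function $\psi$ is increasing, $\psi(x)/x$ is strictly decreasing with limit $1$ at $0$, and $x(1-\psi(x))\le\psi(x)$.
\end{lemma}

\begin{proof}
(i) The measure $\mathrm df$ is a positive mixture of a point mass at $0$ and uniform measures on intervals $[-l,l]$. Convolving these with $\varphi$ gives multiples of $\varphi(x)$ and $\Phi(x+l)-\Phi(x-l)$. All of these are positive, even and decreasing on $[0,\infty)$, and hence so is $F'$.

(ii) Monotonicity of $N_0$ in $\nu$ follows from (i). That of $Q_0$ holds because $|\nu+G|$ is strictly stochastically increasing in $\nu\ge0$. For $z>0$, $\tanh(rz)$ increases strictly in $r$ and $\tanh(rz)/r$ decreases strictly. With \eqref{eq:intF}, this gives the remaining claims.

(iii) For $Y=\nu y+G$, Bayes' formula gives $\E[y\mid Y]=\tanh(\nu Y)$. So $\E[y\tanh(\nu Y)]=\E\tanh^2(\nu Y)$, which is the stated identity. The monotonicity claims follow from (ii), since $\psi(\nu^2)/\nu^2=N_0(\nu,\nu)/\nu$. Dominated convergence gives $Q_0(\nu,\nu)/\nu^2\to1$ as $\nu\downarrow0$. The last inequality is $F'(\nu)\le F(\nu)/\nu$ for $f(z)=\tanh(\nu z)$ and $\nu=\sqrt x$.
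\end{proof}

\begin{lemma}\label{lem:balance}
Let $Y=\nu y+G$ with $\nu\ge0$, and let $\tau>0$. Then
\begin{equation*}
0<\E f(Y+\tau)\,\E|Y+\tau|<\tau.
\end{equation*}
\end{lemma}

\begin{proof}
Let $F_0=2\Phi-1$ and $T(x)=\E|x+G|=xF_0(x)+2\varphi(x)$. For $x\ge0$,
\begin{equation*}
-\frac{\mathrm d}{\mathrm dx}\frac{\varphi(x)}{1+x}=\varphi(x)\frac{1+x+x^2}{(1+x)^2}\le\varphi(x),
\end{equation*}
so $1-F_0(x)\ge2\varphi(x)/(1+x)$. Since $F_0(x)<x$ for $x>0$,
\begin{equation*}
x-F_0T=x(1-F_0)(1+F_0)-2\varphi F_0\ge\frac{2\varphi\,(x-F_0)}{1+x}>0.
\end{equation*}
By \eqref{eq:intF}, $F\le F_0$ on $[0,\infty)$. Hence $F(x)T(x)<x$ for $x>0$.

Put $x_1=\tau+\nu$ and $x_2=|\tau-\nu|$. Then $\E|Y+\tau|=(T(x_1)+T(x_2))/2$, and $T$ increases on $[0,\infty)$. If $\tau\le\nu$, concavity gives $F(x_2)\ge F(x_1)x_2/x_1$, so
\begin{equation*}
0<\E f(Y+\tau)=\frac{F(x_1)-F(x_2)}2\le\frac{\tau F(x_1)}{x_1}.
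\end{equation*}
The product is then at most $\tau F(x_1)T(x_1)/x_1<\tau$. If $\tau>\nu$, then $\E f(Y+\tau)=(F(x_1)+F(x_2))/2>0$. Since $F$ and $T$ both increase on $[0,\infty)$, Chebyshev's sum inequality bounds the product by
\begin{equation*}
\frac{F(x_1)T(x_1)+F(x_2)T(x_2)}2<\frac{x_1+x_2}2=\tau.\qedhere
\end{equation*}
\end{proof}

\section{Maximisers of the reduced objective}\label{app:finite}

Let $\rho^2>\beta$. We prove the parts of Proposition~\ref{prop:finite}(i) that do not involve $\bPi$.

Rotate $\R^p$ so that $\bmu$ points along the first axis. Then $\bX=[\bxi,\bZ]$, where $\bxi=\|\bmu\|\by+\bz_0$. Here $\bz_0\in\R^n$ and $\bZ\in\R^{n\times(p-1)}$ are standard Gaussian, independent of each other and of $(\bmu,\by)$. Since $\|\tilde\bs\|^2\le n$, replacing $\|\bmu\|$ by $\sqrt\rho$ changes $\cG_n$ by $o(1)$ uniformly. We make this replacement, so that
\begin{equation*}
\cG_n(\bs)=\frac a{2n^2}\|\bZ^\top\tilde\bs\|^2+\Psi(\bs),\qquad\Psi(\bs)=\frac a{2n^2}\langle\bxi,\tilde\bs\rangle^2-\frac1n\sum_jP(s_j).
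\end{equation*}

\medskip\noindent\textbf{Upper bound.}
Let $\pi_\pm$ be the laws of $(y,\xi,\pm\tanh(h\xi+\sigma Z_1))$, and fix $\epsilon>0$. Let $S_n$ be either the whole cube $[-1,1]^n$, or the set of $\bs$ for which the empirical law of $(y_j,\xi_j,s_j)$ has $W_2$-distance at least $\epsilon$ from both $\pi_+$ and $\pi_-$. Let $g$ be the maximum of $\cG$ over the corresponding closed subset of $\mathcal P$, which is non-empty for small $\epsilon$. By Theorem~\ref{thm:limit}, $g=g_*$ in the first case and $g<g_*$ in the second. We show that
\begin{equation}\label{eq:upper}
\sup_{S_n}\cG_n\le g+o(1).
\end{equation}
The left side equals $\sup_{r\ge0}\Xi(r)$, where
\begin{equation*}
\Xi(r)=\sup_{\bs\in S_n,\ \|\bv\|=1}\Big\{\frac rn\,\tilde\bs^\top\bZ\bv-\frac{r^2}{2a}+\Psi(\bs)\Big\}.
\end{equation*}
With probability tending to one, $\|\bZ\|\le(2+\sqrt\beta)\sqrt n$. On this event $r$ may be restricted to a fixed compact interval, on which $\Xi$ has a bounded Lipschitz constant. It therefore suffices to bound $\Xi(r)$ for each fixed $r$.

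Condition on $(\by,\bz_0)$, which determines $S_n$ and $\Psi$. As a function of $\bZ$, $\Xi(r)$ is $(r/\sqrt n)$-Lipschitz. By Gaussian concentration it is within $o(1)$ of its conditional mean.

We now apply the Sudakov--Fernique inequality \cite{vitale2000}: of two Gaussian processes with the same mean function, the one whose increments have larger variance has the larger expected supremum. Let $\bz_1\in\R^n$ and $\mathbf g\in\R^{p-1}$ be new independent standard Gaussian vectors. Between $(\tilde\bs,\bv)$ and $(\tilde\bs',\bv')$, the increment variance of $\langle\bz_1,\tilde\bs\rangle+\|\tilde\bs\|\langle\mathbf g,\bv\rangle$ exceeds that of $\tilde\bs^\top\bZ\bv$ by
\begin{equation*}
(\|\tilde\bs\|-\|\tilde\bs'\|)^2+2\big(\|\tilde\bs\|\|\tilde\bs'\|-\langle\tilde\bs,\tilde\bs'\rangle\big)\big(1-\langle\bv,\bv'\rangle\big)\ge0.
\end{equation*}
We may thus substitute the first process for the second. We then maximise over $\bv$, replace $\|\mathbf g\|$ by $\sqrt{\beta n}$ at an expected cost $o(1)$, and use $rx-r^2/(2a)\le ax^2/2$. This gives
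\begin{equation*}
\E[\Xi(r)\mid\by,\bz_0]\le\E\Big[\sup_{\bs\in S_n}\cG(\pi_\bs)\,\Big|\,\by,\bz_0\Big]+o(1),
\end{equation*}
where $\pi_\bs$ is the empirical law of $(y_j,z_{0j},z_{1j},s_j)$.

The empirical law of $(y_j,z_{0j},z_{1j})$ converges almost surely in $W_2$. Hence every sequence $\pi_{\bs}$ with $\bs\in S_n$ is relatively compact, and its limit points lie in the closed subset of $\mathcal P$ that defines $g$. Upper semicontinuity gives $\limsup_n\sup_{S_n}\cG(\pi_\bs)\le g$ almost surely. The suprema are bounded above by $C(1+\|\bz_0\|^2/n+\|\bz_1\|^2/n)$, which is uniformly integrable. So $\E(\sup_{S_n}\cG(\pi_\bs)-g)_+\to0$, and \eqref{eq:upper} follows.

\medskip\noindent\textbf{Lower bound.}
We construct near-optimal vectors by the method of \cite{bolthausen2014}. Only their existence is needed, so the construction may use $\bxi$. Let $\bv^0=\sqrt q\,\one\in\R^{p-1}$ and $\bs^{-1}=\mathbf 0$, and for $k\ge0$ let
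\begin{align*}
\bw^k&=\bZ\bv^k/\sqrt n-\beta\bs^{k-1},&\bs^k&=\tanh(h\bxi+\bw^k/\Lambda_*),\\
\bv^{k+1}&=\bZ^\top\bs^k/\sqrt n-e_k\bv^k,&e_k&=(1-\|\bs^k\|^2/n)/\Lambda_*.
\end{align*}
This is an instance of the general recursion of Bayati and Montanari \cite[Theorem 2 and Lemma 1]{bayati2011}. Their state evolution result gives the following for fixed $k$ and $l$. The empirical law of $(\xi_j,w_j^0,\dots,w_j^k)$ converges, with second moments, to that of $\xi$ and an independent centred Gaussian vector. The empirical law of the entries of $\bv^{k+1}$ converges in the same sense to a centred Gaussian law. Moreover,
\begin{equation*}
\lim\frac{\langle\bw^k,\bw^l\rangle}n=\beta\lim\frac{\langle\bv^k,\bv^l\rangle}p,\qquad\lim\frac{\langle\bv^{k+1},\bv^{l+1}\rangle}p=\lim\frac{\langle\bs^k,\bs^l\rangle}n.
\end{equation*}
By \eqref{eq:ident} and induction, $\|\bv^k\|^2/p\to q$, and the entries of $\bw^k/\Lambda_*$ have limiting variance $\sigma^2$. So the mean of $\bs^k$ tends to zero, and Gaussian integration by parts gives
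\begin{equation}\label{eq:xis}
\langle\bxi,\bs^k\rangle/n\to\E[\xi\tanh(h\xi+\sigma Z_1)]=\sqrt\rho\,q+h(1-q)=h/a.
\end{equation}
Let $c_k=\lim\langle\bv^{k+1},\bv^k\rangle/p\in[-q,q]$. Then $c_{k+1}=\Theta(c_k)$, where
\begin{equation*}
\Theta(c)=\E\big[\tanh(h\xi+\sigma G)\tanh(h\xi+\sigma G')\big]
\end{equation*}
and $(G,G')$ is a pair of jointly Gaussian standard variables with correlation $c/q$, independent of $\xi$. We have $\Theta(q)=q$. Gaussian integration by parts and Lemma~\ref{lem:scalar}(iii) give
\begin{equation*}
0\le\Theta'(c)\le\frac{\sigma^2}q(1-q)=\frac b\rho\cdot\frac{\gamma(1-q)}q\le\frac b\rho<1.
\end{equation*}
Hence $c_k\to q$. Since $e_k\to(1-q)/\Lambda_*$ as $n\to\infty$,
\begin{equation*}
\lim_k\lim_n\frac{\|\bZ^\top\bs^k\|^2}{n^2}=\lim_k\lim_n\frac{\|\bv^{k+1}+e_k\bv^k\|^2}n=\beta q\Big(1+\frac{1-q}{\Lambda_*}\Big)^2=\frac{\sigma^2}{a^2}.
\end{equation*}
As $h^2+\sigma^2=\gamma$, we obtain $\lim_k\lim_n\cG_n(\bs^k)=g_*$. With \eqref{eq:upper}, this proves $\max\cG_n\to g_*$.

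\medskip\noindent\textbf{Near-maximisers.}
If $\cG_n(\bs)\ge g_*-o(1)$, then \eqref{eq:upper} shows that the empirical law of $(y_j,\xi_j,\epsilon_ns_j)$ converges to $\pi_+$ in $W_2$, for suitable signs $\epsilon_n$. This is the claimed convergence of laws. With $\hat\bmu=a\bX^\top\bs/n$, it also gives
\begin{equation}\label{eq:overlaps}
\frac{\|\bs\|^2}n\to q,\qquad\frac{\epsilon_n\langle\by,\bs\rangle}n\to q,\qquad\epsilon_n\langle\bmu,\hat\bmu\rangle\to\gamma,\qquad\|\hat\bmu\|^2\to\gamma.
\end{equation}
The third limit uses the expectation computed in \eqref{eq:xis}. The fourth follows from $\cG_n(\bs)\to g_*$, $\bar s\to0$ and the convergence of $n^{-1}\sum_jP(s_j)$.

\section{Identification of the posterior}\label{app:post}

We complete the proof of Proposition~\ref{prop:finite}. Let $\bW=\E[\by\bmu^\top\mid\bX]/\sqrt n$. Our model is the rank-one model of Miolane \cite{miolane2017}, with signal parameter $\rho/\beta$ and aspect ratio $\beta$. His formula for the minimum mean squared error \cite[Theorem 1 and Proposition 2]{miolane2017} states that $\E\|\bW\|_F^2\to\rho q_uq_v$, provided that $(q_u,q_v)$ is the unique maximiser of a potential $\mathcal R$ among its critical points in $[0,\infty)^2$. For our priors, the derivatives of this potential are
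\begin{equation*}
\partial_{q_v}\mathcal R=\frac\rho2\big(\psi(\rho q_v)-q_u\big),\qquad\partial_{q_u}\mathcal R=\frac\rho2\Big(\frac{q_u}{\kappa+q_u}-q_v\Big).
\end{equation*}
The critical points are $(0,0)$ and $(q,\gamma/\rho)$. When they differ, the monotonicity of \eqref{eq:fp} shows that $\mathcal R$ increases strictly from the first to the second along the curve $q_v=q_u/(\kappa+q_u)$. Hence, for all $\beta,\rho>0$,
\begin{equation}\label{eq:miolane}
\E\|\bW\|_F^2\to q\gamma.
\end{equation}

We first show that $\|\bW\|_F^2\to q\gamma$ in $L^1$. This is immediate if $q=0$. Otherwise, take a maximiser $\bs$ of $\cG_n$ and put $\hat\bW=\bs\hat\bmu^\top/(\|\bs\|\|\hat\bmu\|)$, with $\hat\bW=\mathbf 0$ if the denominator vanishes. By \eqref{eq:overlaps}, the Frobenius inner product of $\hat\bW$ with $\by\bmu^\top/\sqrt n$ tends to $\sqrt{q\gamma}$. It is bounded by $\|\bmu\|$, so it converges in $L^1$. Conditioning on $\bX$ gives $\|\bW\|_F\ge\langle\bW,\hat\bW\rangle=\sqrt{q\gamma}+o(1)$. With \eqref{eq:miolane}, this proves the claim.

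Let $(\by^0,\bmu^0)=(\by,\bmu)$, and let $(\by^1,\bmu^1)$ and $(\by^2,\bmu^2)$ be further independent draws from the posterior. Given $\bX$, the three pairs are independent and identically distributed. Put $O_{kl}=\langle\by^k,\by^l\rangle/n$ and $O'_{kl}=\langle\bmu^k,\bmu^l\rangle$. The prior of $\bmu$ is Gaussian, so $\E[\bmu^1\mid\by^1,\bX]=a\bX^\top\by^1/n$. Writing $\mathbf N=\bX-\by\bmu^\top$ for the noise, we get
\begin{equation*}
a^{-1}\E[O_{01}O'_{01}]=\E\big[\|\bmu\|^2O_{01}^2\big]+n^{-1}\E\big[O_{01}\,(\by^1)^\top\mathbf N\bmu\big].
\end{equation*}
Differentiating a posterior expectation over $(\by^1,\bmu^1)$ with respect to $N_{jl}$ inserts the factor $y_j^1\mu_l^1-y_j^2\mu_l^2$. By Gaussian integration by parts, the last term therefore equals $\E[O_{01}O'_{01}]-\E[O_{01}O_{12}O'_{02}]$. Using $a^{-1}=1+\kappa$ and conditioning on $\bX$, we obtain
\begin{equation*}
\E\big[\|\bmu\|^2O_{01}^2\big]=\kappa\,\E\|\bW\|_F^2+n^{-1}\E\Tr(\bW^\top\bPi\bW).
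\end{equation*}
Let $x_n^2=\E O_{01}^2=\E\|\bPi\|_F^2/n^2$. The left side is $\rho x_n^2+o(1)$. Since $\|\bPi\|\le\|\bPi\|_F\le n$ and $\|\bW\|_F^2\to q\gamma$ in $L^1$, it follows that
\begin{equation*}
\rho x_n^2\le q\gamma(\kappa+x_n)+o(1).
\end{equation*}
The function $x^2/(\kappa+x)$ increases strictly on $[0,\infty)$, and equals $q\gamma/\rho$ at $x=q$ by \eqref{eq:ident}. Hence $\limsup x_n\le q$. For $\rho^2\le\beta$ this is Proposition~\ref{prop:finite}(ii). For $\rho^2>\beta$ and any near-maximiser $\bs(\bX)$, \eqref{eq:overlaps} gives
\begin{equation*}
\frac{\E\|\bs\bs^\top-\bPi\|_F^2}{n^2}=\frac{\E\|\bs\|^4-2\E\langle\by,\bs\rangle^2}{n^2}+x_n^2\le q^2-2q^2+q^2+o(1)=o(1).
\end{equation*}
This completes the proof. \qed

\section{The Gaussian kernel}\label{app:kernel}

Let $C_{jk}$ be the cosine of the angle between $\bx_j$ and $\bx_k$, and let $\lambda=1/\theta^2$. On normalised observations, the kernel $\exp(-\|\bx-\bx'\|^2/(2\theta^2))$ is a constant multiple of $K_{jk}=(p/\lambda)e^{\lambda C_{jk}}$.

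Let $C^0_{jk}$ be the cosines between the noise vectors $\bz_j$. Uniformly over $j\ne k$, Gaussian tail bounds give $C^0_{jk}=O(\sqrt{\log n/n})$ and $C_{jk}-C^0_{jk}=O(\sqrt{\log n}/n)$. Put $E_{jk}=(C^0_{jk})^2-1/p$ for $j\ne k$, and $E_{jj}=0$. For $j\ne k$, Taylor expansion gives
\begin{equation*}
e^{\lambda C_{jk}}=1+\frac{\lambda^2}{2p}+\lambda C_{jk}+\frac{\lambda^2}2E_{jk}+O\big((\log n/n)^{3/2}\big),
\end{equation*}
and the matrix of remainders has operator norm $o(1)$.

To bound $\mathbf E$, we expand $\E\Tr\mathbf E^4$. The terms with a repeated index contribute at most $2n^3\,\E E_{12}^4=O(1/n)$. The fourth moments of the uniform law on the sphere give $\E[E_{12}E_{23}\mid\bz_1,\bz_3]=2E_{13}/(p(p+2))$. So each term with four distinct indices is $O(p^{-6})$. Hence $\|\mathbf E\|\to0$, and
\begin{equation*}
\Big\|\frac\lambda p\mathbf K-\Big(1+\frac{\lambda^2}{2p}\Big)\one\one^\top-\lambda\mathbf C-(e^\lambda-1-\lambda)\mathbf I_n\Big\|\to0.
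\end{equation*}
Finally, $\|\bx_j\|^2/p\to1$ uniformly in $j$, so $\|p\mathbf C-\bX\bX^\top\|=o(n)$. Centring removes the term in $\one\one^\top$, and \eqref{eq:K} holds with $\eta=(e^\lambda-1-\lambda)/\lambda$. \qed

\begin{thebibliography}{99}

\bibitem{hathaway1989} R.J. Hathaway, J.W. Davenport, J.C. Bezdek, Relational duals of the $c$-means clustering algorithms, Pattern Recognition 22 (1989) 205--212.

\bibitem{kaufman1990} L. Kaufman, P.J. Rousseeuw, Finding Groups in Data: An Introduction to Cluster Analysis, Wiley, 1990.

\bibitem{bezdek1984} J.C. Bezdek, R. Ehrlich, W. Full, FCM: The fuzzy $c$-means clustering algorithm, Computers \& Geosciences 10 (1984) 191--203.

\bibitem{klawonn2003a} F. Klawonn, F. H\"oppner, What is fuzzy about fuzzy clustering? Understanding and improving the concept of the fuzzifier, in: Advances in Intelligent Data Analysis V, Springer, 2003, pp. 254--264.

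\bibitem{klawonn2003b} F. Klawonn, F. H\"oppner, An alternative approach to the fuzzifier in fuzzy clustering to obtain better clustering results, in: Proceedings of EUSFLAT, 2003.

\bibitem{yu2004} J. Yu, Q. Cheng, H. Huang, Analysis of the weighting exponent in the FCM, IEEE Transactions on Systems, Man, and Cybernetics, Part B 34 (2004) 634--639.

\bibitem{schwammle2010} V. Schw\"ammle, O.N. Jensen, A simple and fast method to determine the parameters for fuzzy $c$-means cluster analysis, Bioinformatics 26 (2010) 2841--2848.

\bibitem{winkler2011} R. Winkler, F. Klawonn, R. Kruse, Fuzzy $c$-means in high dimensional spaces, International Journal of Fuzzy System Applications 1 (2011) 1--16.

\bibitem{costa2026} E. Costa, J.R.J. Thompson, Spectrally tuned bandwidth selection for kernel fuzzy relational clustering, arXiv:2607.03117 (2026).

\bibitem{hathaway1986} R.J. Hathaway, Another interpretation of the EM algorithm for mixture distributions, Statistics \& Probability Letters 4 (1986) 53--56.

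\bibitem{lesieur2016} T. Lesieur, C. De Bacco, J. Banks, F. Krzakala, C. Moore, L. Zdeborov\'a, Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering, arXiv:1610.02918 (2016).

\bibitem{miolane2017} L. Miolane, Fundamental limits of low-rank matrix estimation: the non-symmetric case, arXiv:1702.00473 (2017).

\bibitem{montanari2021} A. Montanari, R. Venkataramanan, Estimation of low-rank matrices via approximate message passing, Annals of Statistics 49 (2021) 321--345.

\bibitem{ghorbani2019} B. Ghorbani, H. Javadi, A. Montanari, An instability in variational inference for topic models, in: Proceedings of the International Conference on Machine Learning, 2019.

\bibitem{tap1977} D.J. Thouless, P.W. Anderson, R.G. Palmer, Solution of `Solvable model of a spin glass', Philosophical Magazine 35 (1977) 593--601.

\bibitem{fan2021} Z. Fan, S. Mei, A. Montanari, TAP free energy, spin glasses and variational inference, Annals of Probability 49 (2021) 1--45.

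\bibitem{celentano2023} M. Celentano, Z. Fan, S. Mei, Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization, Annals of Statistics 51 (2023) 519--546.

\bibitem{bolthausen2014} E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, Communications in Mathematical Physics 325 (2014) 333--366.

\bibitem{elkaroui2010} N. El Karoui, The spectrum of kernel random matrices, Annals of Statistics 38 (2010) 1--50.

\bibitem{andrews2022} J.L. Andrews, R. Browne, C.D. Hvingelby, On assessments of agreement between fuzzy partitions, Journal of Classification 39 (2022) 326--342.

\bibitem{benaych2012} F. Benaych-Georges, R.R. Nadakuditi, The singular values and vectors of low rank perturbations of large rectangular random matrices, Journal of Multivariate Analysis 111 (2012) 120--135.

\bibitem{vitale2000} R.A. Vitale, Some comparisons for Gaussian processes, Proceedings of the American Mathematical Society 128 (2000) 3043--3046.

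\bibitem{bayati2011} M. Bayati, A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, IEEE Transactions on Information Theory 57 (2011) 764--785.

\end{thebibliography}

\end{document}
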